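# Pseudomonotone$_*$ maps and the continuity of their cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cutting plane method for a variational inequality generates its cuts from the directions of the values of the map. We ask how fast these directions can vary when the map is merely pseudomonotone$_*$. Let $\omega(x,r)$ be the oscillation of the normalized values on the ball with center $x$ and radius $r$. We first show that for every multivalued pseudomonotone map in $\mathbb{R}^n$, $n\ge2$, the integral $\int_0^1(\omega(x,r)/\sqrt r)^4\,dr/r$ is finite at almost every interior point of the domain. No continuity is assumed, and on a bounded open convex domain the integral satisfies a weak type inequality that is uniform in the map. We then show that the fourth power can be replaced by a nonnegative nondecreasing function $\Phi$ if and only if $\Phi(s)=O(s^4)$ as $s\to0$. This condition is necessary even for continuous, single valued pseudomonotone$_*$ maps without zeros.

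**Keywords:** Pseudomonotone$_*$ map; Cutting plane; Equivalent maps; Modulus of continuity; Weak type inequality.

**Mathematics Subject Classification 2020:** 47H04; 47H05; 49J40; 26B35.

# 1 Introduction

Pseudomonotone$_*$ maps were introduced in [3] and, in the multivalued case, in [8], as a generalization of paramonotone maps suited to cutting plane methods. Hadjisavvas and Schaible [9] showed that upper sign-continuous maps of this class can replace the single valued Lipschitz maps in the analytic center algorithm of [5]. Their argument uses two facts. The cuts do not change when the map is replaced by an equivalent one, and an equivalent map may be more regular than the original.

This suggests asking how much regularity the cutting planes have automatically. If the query point moves by at most $r$, as it does when a center is computed only approximately, by how much can the cutting plane turn? Call this amount $\omega(x,r)$. For a Lipschitz map, $\omega(x,r)=O(r)$ away from the zeros. For a monotone map, the same holds at almost every such point by Mignot's differentiability theorem [10]. For generalized monotone maps, the results of [1, 7] are qualitative: under suitable assumptions they give upper semicontinuity of an equivalent map, or a unique direction on a residual set.

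The purpose of this paper is to give a sharp answer at almost every point. We show that every pseudomonotone map in $\mathbb{R}^n$, $n\geq2$, satisfies

$$\int_0^1\left(\frac{\omega(x,r)}{\sqrt r}\right)^4\frac{dr}{r}<+\infty \tag{1}$$

almost everywhere in the interior of its domain, and that the fourth power is exact, even for continuous pseudomonotone$_*$ maps. Since a null set is excluded, nothing is asserted about the particular iterates of an algorithm.

The exponent 4 was discovered in another setting by Naor and Young [11], in an inequality for spatially averaged vertical differences in the first Heisenberg group. Chousionis, Li and Young [2] showed that it also governs the mean flatness of intrinsic Lipschitz graphs in that group. These are the closest earlier results, and they suggested (1). The link is the expression $f_x+ff_t$. It is bounded for an intrinsic Lipschitz graph, and it is nonnegative when the planar map $(f,-1)$ is smooth and pseudomonotone. In our setting there is no upper bound, the map may be discontinuous, the dimension is arbitrary, and $\omega$ is a supremum instead of a mean. We do not use the theorems of [2, 11].

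Section 2 contains two integral inequalities, which are applied in Section 3 to maps in the plane. In Section 4 we prove a quantitative form of (1) in $\mathbb{R}^n$. In Section 5 we construct the pseudomonotone$_*$ maps which show that it is exact.

We begin with notation and definitions. Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is an open ball and $|E|$ is the Lebesgue measure of a set $E$. The letter $C$ denotes positive constants depending at most on $n$. For $T:\mathbb{R}^n\to2^{\mathbb{R}^n}$, we write $D(T)$ for the domain and $Z_T=\{x:0\in T(x)\}$.

**Definition 1** *The map $T$ is pseudomonotone if, whenever $x^*\in T(x)$ and $y^*\in T(y)$,*

$$\langle x^*,y-x\rangle>0\ \Rightarrow\ \langle y^*,y-x\rangle>0. \tag{2}$$

By contraposition, this is the same as the usual definition with nonstrict inequalities. Two pseudomonotone maps are *equivalent* if they have the same domain and the same zeros, and their values generate the same open rays at all other points [7]. The largest map equivalent to $T$ is denoted by $\hat T$.

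**Definition 2** *A pseudomonotone map $T$ is pseudomonotone$_*$ [8] if the relations $x^*\in T(x)$, $y^*\in T(y)$ and $\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0$ entail $x^*\in\hat T(y)$ and $y^*\in\hat T(x)$.*

**Definition 3** *Set $\nu_T(x)=\{x^*/\|x^*\|:x^*\in T(x)\}$ for $x\notin Z_T$, and $\nu_T(x)=\{0\}$ for $x\in Z_T$. For $x\in D(T)$ and $r>0$, set*

$$\omega_T(x,r)=\operatorname{diam}\bigcup_{y\in B(x,r)}\nu_T(y),\qquad I_T(x)=\int_0^{+\infty}\omega_T(x,r)^4\,\frac{dr}{r^3}.$$

Outside $Z_T$, the elements of $\nu_T(x)$ are the unit normals of the cutting planes available at $x$. All three objects depend only on the equivalence class of $T$. The function $\omega_T$ is lower semicontinuous, nondecreasing in $r$, and at most 2.

From now on points are written as $a=(x,t)\in\mathbb{R}^{n-1}\times\mathbb{R}$, and $e=(0,1)$ is the vertical unit vector. For a smooth function $f$ of two real variables we set

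$$\kappa_f=f_x+ff_t .$$

# 2 Two integral inequalities

The first inequality is the source of the exponent 4. Its proof starts from an identity of Kármán–Howarth–Monin type. Identities of this kind were used in [6] to obtain estimates for the Burgers equation. We also need the following case of the Garsia–Rodemich–Rumsey lemma [4]: if $g$ is continuous on a compact interval $U$, then

$$\Big(\max_U g-\min_U g\Big)^4\le C|U|^{1/2}\int_U\!\int_U\frac{|g(t_1)-g(t_2)|^4}{|t_1-t_2|^{5/2}}\,dt_1dt_2. \tag{3}$$

**Proposition 4** *Let $f\in C^\infty(\mathbb{R}^2)$ and $\alpha\in\mathbb{R}$ be such that $f(x,t)=\alpha x$ outside a compact set. Then*

$$\int_{\mathbb{R}^2}\int_0^{+\infty}\max_{|s|\le r}|f(a+se)-f(a)|^4\,\frac{dr}{r^3}\,da\le C\int_{\mathbb{R}^2}(\kappa_f-\alpha)^2 .$$

**Proof.** Write $\Delta_rg(a)=g(a+re)-g(a)$ and set

$$k=\kappa_f-\alpha,\qquad u=\Delta_rf,\qquad w(r)=\|u\|_{L^4},\qquad J=\int_0^{+\infty}w(r)^4\,\frac{dr}{r^3}.$$

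The functions $k$ and $u$ have compact support in $\mathbb{R}^2$, and $w(r)=O(\min\{r,1\})$. Hence $J$ is finite.

Since $\partial_ru=f_t(x,t+r)$, we have $f_t=\partial_ru-u_t$ and

$$u_x+fu_t+u\,\partial_ru=\Delta_rk .$$

Multiply by $u^2$ and integrate over $\mathbb{R}^2$. The first term gives 0 and the third gives $\frac14(w^4)'$. The second gives $-\frac13\int f_tu^3=-\frac1{12}(w^4)'$. Thus $(w^4)'=6\int u^2\Delta_rk$, and an integration by parts in $r$ yields

$$J=3\int_0^{+\infty}\Big(\int_{\mathbb{R}^2}u^2\,\Delta_rk\Big)\frac{dr}{r^2}. \tag{4}$$

Let $\mathcal F$ be the unitary Fourier transform in $t$, and put $\|g\|_\pm^2=\iint|\tau|^{\pm1/2}|\mathcal Fg(x,\tau)|^2dx\,d\tau$. There is $c_0>0$ such that $\int_0^{+\infty}|\exp(is\tau)-1|^2s^{-3/2}ds=c_0|\tau|^{1/2}$. By Plancherel's theorem,

$$\int_0^{+\infty}\|\Delta_rk\|_-^2\frac{dr}{r^{3/2}}=c_0\|k\|_{L^2}^2,\qquad c_0\|u^2\|_+^2=\int_0^{+\infty}\|\Delta_s(u^2)\|_{L^2}^2\frac{ds}{s^{3/2}}.$$

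The inner integral in (4) is at most $\|u^2\|_+\|\Delta_rk\|_-$. Moreover,

$$\|\Delta_s(u^2)\|_{L^2}\le2w(r)\|\Delta_s\Delta_rf\|_{L^4}\le4w(r)\min\{w(r),w(s)\}.$$

The Cauchy–Schwarz inequality in (4) therefore gives

$$J^2\le144\,\|k\|_{L^2}^2\int_0^{+\infty}\!\!\int_0^{+\infty}\frac{w(r)^2\min\{w(r),w(s)\}^2}{r^{5/2}s^{3/2}}\,ds\,dr .$$

The region $s>r$ contributes at most $2J$ to the double integral. So does the region $s<r$, because $2w(r)^2w(s)^2\le\frac srw(r)^4+\frac rsw(s)^4$. Hence $J\le576\|k\|^2_{L^2}$.

Finally, apply (3) to $f(x,\cdot)$ on $U=[t-r,t+r]$, divide by $r^3$ and integrate in $t$, $r$ and $x$. A given pair $t_1,t_2$ lies in $U$ only if $r\ge|t_1-t_2|/2$, and then only for $t$ in an interval of length at most $2r$. Since

$$\int_{|t_1-t_2|/2}^{+\infty}r^{-3/2}\,dr=C|t_1-t_2|^{-1/2},$$

the left side of the asserted inequality is at most $CJ$. ■

The second inequality is a form of the classical estimate for the Marcinkiewicz integral [12, Chapter I]. For a compact set $G\subseteq\mathbb{R}^n$, put

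$$d(b)=\inf\{|s|:b+se\in G\},\qquad d^*(a,r)=\max_{|s|\le r}d(a+se)\quad(a\in G).$$

**Lemma 5** *Let $H\supseteq G$ be a bounded Borel set. There is a measurable function $\mu\geq0$ on $G$, with $\int_G\mu\le2|H\setminus G|$, such that*

$$\int_0^1d^*(a,r)^2\,\frac{dr}{r^3}\le\mu(a)$$

*whenever $a\in G$ and $a+se\in H$ for all $|s|<1$.*

**Proof.** The function $d$ is lower semicontinuous. Let $\mu(a)$ be the integral of $d(a+se)/s^2$ over $\{s:a+se\in H\}$. On a vertical line meeting $G$, we have $d=0$ on $G$. For any other point $b$ of the line, the integral of $\|a-b\|^{-2}$ over the points $a\in G$ of the line is at most $2/d(b)$. Fubini's theorem gives $\int_G\mu\le2|H\setminus G|$.

For $a\in G$, the function $s\mapsto d(a+se)$ is 1-Lipschitz and vanishes at 0. Hence $d^*(a,r)^2\le2\int_{-r}^rd(a+se)\,ds$. Dividing by $r^3$ and integrating completes the proof. ■

# 3 Pseudomonotone maps in the plane

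In this section $n=2$, $L\ge2$, and $A\subseteq[-L,L]^2$ is measurable. We fix a function $f:A\to[-1,1]$ such that the map $a\mapsto(f(a),-1)$ is pseudomonotone on $A$, and set

$$W=[-2L,2L]\times[-6L,6L].$$

We first approximate $f$ by smooth functions. Instead of mollifying $f$, we mollify a function that defines its graph, by convolution in the Heisenberg group. This device is borrowed from the theory of intrinsic Lipschitz graphs; see [13] and the references there.

**Lemma 6** *There are functions $f_j\in C^\infty(\mathbb{R}^2)$ such that $\kappa_{f_j}>0$, $f_j(x,t)=x/L$ outside $W$, and $f_j\to f$ almost everywhere on $A$.*

**Proof.** On $\mathbb{R}^3$ write $(x,t,p)\prec(x',t',p')$ if

$$x<x'\quad\text{and}\quad p>\frac{t'-t}{x'-x}>p'.$$

This relation is transitive, since the slope of the sum of two chords lies between their slopes.

Let $W_0=[-L,L]\times[-3L,3L]$. Let $\Gamma$ be the union of the graph of $f$ and the graph of $x/L$ over $\mathbb{R}^2\setminus W_0$. No two points of $\Gamma$ are related. If both lie over $A$, this follows from (2). If neither does, or if one abscissa is outside $[-L,L]$, then $x<x'$ implies $p<p'$. In the remaining case the slope of the chord has modulus greater than 1, while $|p|,|p'|\le1$.

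Set $\chi(q)=1$ if $q'\prec q$ for some $q'\in\Gamma$, and $\chi(q)=-1$ otherwise. The set $\{\chi=1\}$ is open. The function $\chi$ is nonincreasing in $p$ and nondecreasing along each line $s\mapsto(x+s,t+ps,p)$. By transitivity, for $q'\in\Gamma$,

$$q'\prec q\ \Rightarrow\ \chi(q)=1,\qquad q\prec q'\ \Rightarrow\ \chi(q)=-1. \tag{5}$$

In particular, $\chi(x,t,p)=\operatorname{sgn}(x/L-p)$ when $(x,t)\notin W_0$ and $p\ne x/L$.

Let $\rho$ be a smooth radial probability density supported in the unit ball of $\mathbb{R}^3$, and let $\rho_j=j^3\rho(j\,\cdot)$. Define

$$g_j(x,t,p)=\int\chi(x+x',\,t+t'+p'x,\,p+p')\,\rho_j(x',t',p')\,dx'dt'dp'+\frac{x/L-p}{j}.$$

A change of variables shows that $g_j$ is smooth. For fixed $(x',t',p')$, the integrand has the same two monotonicity properties as $\chi$. Hence

$$(\partial_x+p\,\partial_t)g_j>0,\qquad\partial_pg_j\le-1/j.$$

The equation $g_j=0$ therefore defines a smooth function $p=f_j(x,t)$ on $\mathbb{R}^2$, and $\kappa_{f_j}=-(\partial_x+p\,\partial_t)g_j/\partial_pg_j>0$. If $(x,t)\notin W$, then $\chi$ is evaluated only over the complement of $W_0$. The symmetry of $\rho$ then gives $f_j(x,t)=x/L$.

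Let $a\in A$ be a Lebesgue point of $\chi(\cdot,m)$ for every rational $m$. For $m\ne f(a)$, (5) shows that $\chi(\cdot,m)=\operatorname{sgn}(f(a)-m)$ on an open sector with vertex $a$. For rational $m$, this equality must then hold on a set of density 1 at $a$. Since $\chi$ is monotone in $p$, it follows that $g_j(a,p)\to\operatorname{sgn}(f(a)-p)$ for every $p\ne f(a)$. Thus $f_j(a)\to f(a)$. ■

The *coordinates of $b$ relative to $a$* are the numbers $\xi,\sigma$ defined by

$$b-a=(\xi,\ f(a)\xi+\sigma).$$

Thus $\sigma$ is the height of $b$ above the cutting line at $a$. We also put

$$v(a,r)=\operatorname{ess\,sup}\{|f(a+se)-f(a)|:|s|\le r,\ a+se\in A\},$$

with the value 0 if the admissible $s$ form a null set.

**Proposition 7** *For all $a\in A$ outside a set of measure at most $CL$, the following hold:*

*(i) $|f(b)-f(a)|\le|\xi|+|\sigma|^{1/2}$ for almost every $b\in A$, where $\xi,\sigma$ are the coordinates of $b$ relative to $a$;*

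*(ii) $\int_0^1v(a,r)^4r^{-3}dr\le1$.*

**Proof.** We first replace $f$ by one of the functions of Lemma 6. We prove the assertion for $a\in[-L,L]^2$, allowing $b$ and $a+se$ to range over $W$. Write $\kappa=\kappa_f$. Along a line of slope $m$, the derivative of $f-m$ at any of its zeros equals $\kappa>0$. Hence,

$$\begin{gathered}\text{if } f\ge m \text{ at a point of a line of slope } m,\\ \text{then } f>m \text{ at all points of the line to its right.}\end{gathered} \tag{6}$$

Taking $m=\pm2$ shows that $|f|\le2$ for $|x|\le 2L$. Integrating $\kappa=f_x+(f^2/2)_t$ gives $\int_W\kappa=48L$.

Let $G$ be the compact set of points $a\in W$ at which the inequality in (i) holds for every $b\in W$. We claim that

$$|W\setminus G|\le CL. \tag{7}$$

For $a=(x,t)\in W\setminus G$, choose a point $b$ that violates the inequality and put $\delta=\delta(a)=|f(b)-f(a)|$. Then $0<\delta\le4$, $|\xi|<\delta$ and $|\sigma|<\delta^2$. Name the points $a,b$ as $b^+,b^-$ so that $f(b^+)>f(b^-)$.

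Let $\Lambda(a)$ be the set of lines whose slope lies in the middle third of $[f(b^-),f(b^+)]$ and which pass above $a$ at a height between $2\delta^2$ and $3\delta^2$. With lines parametrized by slope and intercept, $|\Lambda(a)|=\delta^3/3$.

Take a line in $\Lambda(a)$, of slope $m$, and let $c^\pm$ be its points with abscissas $x\pm17\delta$. The line passes above both $b^+$ and $b^-$ at heights in $(0,5\delta^2)$. Thus the slope of $[b^+,c^+]$ lies in $(m,m+\delta/3)$ and is less than $f(b^+)$. By (6), $f(c^+)>m$. Likewise, the slope of $[c^-,b^-]$ lies in $(m-\delta/3,m)$ and exceeds $f(b^-)$, so $f(c^-)<m$. Consequently $f-m$ has a unique zero on the line, and its abscissa is within $17\delta$ of $x$.

Select maximal disjoint subfamilies of the sets $\Lambda(a)$ successively, by decreasing dyadic size of $\delta$, as in the Vitali covering lemma. We obtain disjoint sets $\Lambda(a_i)$ such that every $\Lambda(a)$ meets some $\Lambda(a_i)$ with $\delta(a)\le2\delta_i$, where $\delta_i=\delta(a_i)$. Consider a line common to these two sets. The position of its zero, and its heights above $a$ and $a_i$, show that the coordinates of $a$ relative to $a_i$ satisfy $|\xi|\le51\delta_i$ and $|\sigma|\le51\delta_i^2$. All the lines considered have slope in $[-2,2]$ and intercept in $[-58L,58L]$. Hence

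$$|W\setminus G|\le C\sum_i\delta_i^3\le C\sum_i|\Lambda(a_i)|\le CL,$$

which is (7).

To prove (ii) we use an analogue of the Yosida regularization. The map

$$\Psi(x,t)=(x+f,\ t+f^2/2)$$

is proper and has Jacobian $1+\kappa\ge1$, so it is a diffeomorphism of $\mathbb{R}^2$. Put $\tilde f=f\circ\Psi^{-1}$. Then $\tilde f=x/(L+1)$ outside $\Psi(W)$. The differential of $\Psi$ sends $(1,f)$ to $(1+\kappa)(1,f)$, so $\kappa_{\tilde f}\circ\Psi=\kappa/(1+\kappa)$. Therefore

$$\int_{\mathbb{R}^2}\Big(\kappa_{\tilde f}-\frac1{L+1}\Big)^2\le2\int_W\Big(\kappa+\frac{1+\kappa}{L^2}\Big)\le CL.$$

Set $\tilde v(a,r)=\max_{|s|\le r}|\tilde f(\Psi(a)+se)-f(a)|$. Proposition 4 and the bound on the Jacobian give

$$\int_W\int_0^{+\infty}\tilde v(a,r)^4\,\frac{dr}{r^3}\,da\le CL. \tag{8}$$

Let $a\in G\cap[-L,L]^2$ and $b=a+se$ with $|s|\le r\le1$. Choose $b'=a+s'e\in G$ with $|s'-s|=d(b)$. Then $|s'|\le2r$ and $|f(b)-f(b')|\le d(b)^{1/2}$.

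Let $c=\Psi^{-1}(\Psi(a)+s'e)$. The first coordinate of $\Psi(c)$ has modulus at most $L+2\le2L$, which forces the abscissa of $c$ to lie in $[-2L,2L]$. The ordinates of $c$ and $a$ then differ by at most 4, so $c\in W$.

Put $p=f(b')-f(a)$ and $q=f(c)-f(a)$. Then $|q|\le\tilde v(a,2r)$. By the definition of $\Psi$, the coordinates of $c$ relative to $b'$ are $-q$ and $pq-q^2/2$. Since $b'\in G$,

$$|p-q|\le|q|+|pq-q^2/2|^{1/2}\le2|q|+\tfrac12(|p|+|q|).$$

Thus $|p|\le7|q|$, and we have shown that

$$v(a,r)\le7\tilde v(a,2r)+d^*(a,r)^{1/2}.$$

By (7), (8), Lemma 5 with $H=W$, and Chebyshev's inequality, (ii) holds outside a set of measure at most $CL$.

We now return to the original $f$. Let $E_j$ be the exceptional set just obtained for $f_j$. By Fatou's lemma, $|\liminf E_j|\le CL$. For almost every $a\in A\setminus\liminf E_j$, the functions $f_j$ converge to $f$ at $a$ and at almost every point of $A$ on the vertical line through $a$. Pass to a subsequence along which $a\notin E_j$. Then (i) follows by taking limits. Also $v(a,r)\le\liminf v_j(a,r)$, where $v_j$ corresponds to $f_j$, so (ii) follows from Fatou's lemma. ■

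# 4 The oscillation of the cutting planes

In this section $T$ is a pseudomonotone map whose domain is a bounded open convex set $\Omega\subseteq\mathbb{R}^n$ of diameter $L$. We omit the subscript $T$. We first estimate the set where the oscillation is large.

**Lemma 8** *For $\theta\in(0,1]$ there is a constant $C_\theta$, depending only on $n$ and $\theta$, such that*

$$|\{a\in\Omega:\omega(a,r)>\theta\}|\le C_\theta\,rL^{n-1}\quad\text{for all } r>0.$$

**Proof.** Let $V$ be a finite $\theta/4$-net of the unit sphere. If $\omega(a,r)>\theta$, there are $b,b'\in B(a,r)$, $u\in\nu(b)$ and $u'\in\nu(b')$ with $u\ne0$ and $\|u-u'\|>\theta$. Choosing $z\in V$ close to $(u-u')/\|u-u'\|$, we get

$$\langle u,z\rangle\ge\theta/4,\qquad\langle u',z\rangle\le-\theta\|u'\|/4. \tag{9}$$

Let $E_z$ be the open set of points $a\in\Omega$ for which (9) holds for some $b,b'\in B(a,r)$, $u\in\nu(b)$ and $u'\in\nu(b')$.

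Suppose that $a$ and $a+sz$ belong to $E_z$, with $s\ge8r/\theta$. Take $b,u$ associated with the first point and $b',u'$ associated with the second. Since $\|b'-b-sz\|<2r$, we obtain $\langle u,b'-b\rangle>0\ge\langle u',b'-b\rangle$, contrary to (2). Hence each line parallel to $z$ meets $E_z$ in a set of length at most $8r/\theta$. The lemma follows from Fubini's theorem. ■

Letting $r\to0$ shows that every selection of $\nu$ is continuous almost everywhere, hence measurable. We can now prove the main result.

**Theorem 9** *Let $T$ be a pseudomonotone map whose domain is a bounded open convex set $\Omega\subseteq\mathbb{R}^n$. Then for every $\lambda>0$,*

$$\left|\left\{a\in\Omega:\int_0^{+\infty}\omega_T(a,r)^4\,\frac{dr}{r^3}>\lambda^2\right\}\right|\le\frac{C\,(\operatorname{diam}\Omega)^{n-1}}{\lambda},$$

*where $C$ depends only on $n$.*

**Proof.** Dilating the domain by a factor $\lambda$ multiplies $I$ by $\lambda^{-2}$. It is therefore enough to show that $I\le C$ outside a set of measure at most $CL^{n-1}$. If $L<2$, the whole of $\Omega$ is such a set, so we assume $L\ge2$.

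Fix a selection $N$ of $\nu$. Let $E$ be the set of $a\in\Omega$ such that $B(a,2)\not\subseteq\Omega$ or $\omega(a,2)>1/10$. By convexity and Lemma 8, $|E|\le CL^{n-1}$. If $a\notin E$ and $N(a)=0$, then $\omega(a,2)=0$, so $I(a)\le C$.

Cover the unit sphere by finitely many balls of radius $1/10$ centered on it, and treat each ball separately. After a rigid motion we may assume that $\Omega\subseteq[-L,L]^n$ and consider only the set

$$A_0=\{a\in\Omega\setminus E:\|N(a)+e\|\le1/10\}.$$

Put $H=A_0+B(0,1)$ and $A=A_0+B(0,2)$. For $b\in A$, every element of $\nu(b)$ is within $1/5$ of $-e$. It is thus the normalization of a vector $(p,-1)$ with $\|p\|\le1/4$, and this normalization is 1-Lipschitz in $p$. Let $P(b)$ be the set of these $p$, and let $F(b)\in P(b)$ correspond to $N(b)$.

For $i<n$, the map $(F_i,-1)$ is pseudomonotone on each section of $A$ by a plane parallel to $e$ and to the $i$th coordinate axis. Apply Proposition 7 to these sections, and denote the corresponding function $v$ by $v_i$. Conditions (i) and (ii) define measurable subsets of $A$, because they involve only essential suprema and integrals of measurable functions. By Fubini's theorem and inner regularity, there is a compact set $G\subseteq H$ with

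$$|H\setminus G|\le CL^{n-1}$$

at whose points (i) and (ii) hold for every $i<n$.

As in the plane, define the coordinates $\xi\in\mathbb{R}^{n-1}$, $\sigma\in\mathbb{R}$ of $b$ relative to $a$ by $b-a=(\xi,\langle F(a),\xi\rangle+\sigma)$. We claim that

$$\|p-F(a)\|\le C\big(\|\xi\|^{2/3}+|\sigma|^{1/2}\big)\quad\text{for all } a\in G,\ b\in B(a,1),\ p\in P(b). \tag{10}$$

Put $q=p-F(a)$ and $\delta=\max_i|q_i|\le1/2$. Let $z\in\mathbb{R}^{n-1}$ be a signed coordinate vector with $\langle q,z\rangle=\delta$. Set $\eta=1/(1000n)$. Inequality (10) is clear unless

$$\delta>0,\qquad\|\xi\|\le\eta\delta,\qquad|\sigma|\le\eta\delta^2. \tag{11}$$

Assume (11), and consider the points $c$ whose coordinates relative to $a$ are $(\ell z,\tau)$, where

$$\delta/100<\ell<\delta/50,\qquad\delta\ell/2<\tau<2\delta\ell/3.$$

They form an open subset of one of the plane sections through $a$, and they satisfy $\|c-a\|\le\delta$. By Proposition 7(i), we can choose one of them so that $q'=F(c)-F(a)$ satisfies

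$$|\langle q',z\rangle|\le\ell+\tau^{1/2}\le\delta/4.$$

Now

$$\langle(p,-1),c-b\rangle=\langle q,\ell z-\xi\rangle-\tau+\sigma\ge\delta\ell/3-n\eta\delta^2>0.$$

By pseudomonotonicity, $\langle q',\ell z-\xi\rangle-\tau+\sigma>0$. Hence

$$\|q'\|\,\|\xi\|\ge\delta\ell/4-|\sigma|\ge\delta^2/500. \tag{12}$$

We use (12) twice. Since $\|q'\|\le1/2$, it first gives $\delta\le C\|\xi\|^{1/2}$. Thus, whether or not (11) holds,

$$\|p-F(a)\|\le C\|b-a\|^{1/2}\quad\text{for all } b\in B(a,1),\ p\in P(b). \tag{13}$$

Applying (13) to $c$ gives $\|q'\|\le C\delta^{1/2}$. Then (12) gives $\delta^{3/2}\le C\|\xi\|$, which proves (10).

Now let $a\in A_0\cap G$, $r\le1/10$, $b\in B(a,r)$ and $p\in P(b)$. The coordinates of $b$ relative to $a$ satisfy $\|\xi\|<r$ and $|\sigma|<2r$. Choose $a'=a+se\in G$ with $|s-\sigma|=d(a+\sigma e)$. Then $|s|<4r$ and $\|b-a'\|<1$. The coordinates of $b$ relative to $a'$ are $\xi$ and

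$$\sigma'=\sigma-s+\langle F(a)-F(a'),\xi\rangle.$$

By (13), $|\sigma'|\le d^*(a,2r)+Cr^{3/2}$. Applying (10) at $a'$, we obtain

$$\|p-F(a')\|\le C\big(r^{2/3}+d^*(a,2r)^{1/2}\big).$$

Inequality (10) also shows that $F$ is continuous at $a'$. Therefore $|F_i(a')-F_i(a)|\le v_i(a,4r)$. Since $b$ and $p$ were arbitrary,

$$\omega(a,r)\le C\Big(\sum_{i<n}v_i(a,4r)+r^{2/3}+d^*(a,2r)^{1/2}\Big).$$

Raise this to the fourth power and integrate against $r^{-3}dr$ over $(0,1/10)$. The first term is controlled by Proposition 7(ii), the second gives the integrable function $r^{-1/3}$, and the third is controlled by Lemma 5. Using $\omega\le2$ for larger $r$, we find

$$I(a)\le C(1+\mu(a)).$$

Finally, $\mu\le1$ on $G$ outside a set of measure at most $2|H\setminus G|\le CL^{n-1}$. ■

The order $1/\lambda$ is best possible, already for paramonotone maps. Indeed, for the subdifferential of $(x,t)\mapsto|t|$ on the unit ball, $\omega((x,t),r)=2$ when $r>|t|$. Hence $I(x,t)\ge8/t^2$.

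# 5 Exactness of the fourth power

We now construct pseudomonotone$_*$ maps whose cutting planes oscillate at infinitely many scales near almost every point. As in [11], we superpose oscillations aligned with the integral curves of the preceding stage. Here the amplitudes are chosen so that $\kappa_f$ behaves like a Riesz product. This keeps it positive, and so preserves pseudomonotonicity.

**Theorem 10** *Let $\Phi:[0,+\infty)\to[0,+\infty)$ be nondecreasing, with $\limsup_{s\to0^+}\Phi(s)/s^4=+\infty$. There is a continuous, single valued pseudomonotone$_*$ map $T$ on $(0,1)^n$, without zeros, such that*

$$\int_0^1\Phi\left(\frac{\omega_T(a,r)}{\sqrt r}\right)\frac{dr}r=+\infty\quad\text{for almost every } a\in(0,1)^n.$$

**Proof.** For $j\ge1$ choose $s_j>0$ with $(js_j)^4\le2^{-j-1}$ and $\Phi(s_j)\ge2^j(js_j)^4$. Form a sequence $\{\varepsilon_k\}$ by listing the numbers $(js_j)^2$, the $j$th one repeated $\lceil2^{-j}(js_j)^{-4}\rceil$ times. Then

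$$0<\varepsilon_k\le\tfrac12,\qquad\sum_k\varepsilon_k^2\le2,\qquad\sum_k\Phi\big(\gamma\sqrt{\varepsilon_k}\big)=+\infty\ \text{ for every }\gamma>0. \tag{14}$$

The last assertion holds because each block with $j\ge1/\gamma$ contributes at least 1.

We define smooth functions $f_k$ on $[0,1]\times\mathbb{R}$, 1-periodic in $t$, with $\kappa_k:=\kappa_{f_k}>0$. Start with $f_0=x$ and $r_0=1$. Given $f_{k-1}$, let $\phi(x,t)$ be the value at abscissa 0 of the solution of $dt/dx=f_{k-1}$ through $(x,t)$. Then $\phi$ is smooth and

$$\phi_x+f_{k-1}\phi_t=0,\qquad\phi_t>0,\qquad\phi(x,t+1)=\phi(x,t)+1.$$

For a large $m\in2\pi\mathbb{N}$, set

$$\alpha=\Big(\frac{2\varepsilon_k\kappa_{k-1}}{\phi_t}\Big)^{1/2},\qquad f_k=f_{k-1}+\frac{\alpha\sin m\phi}{\sqrt m},\qquad h_k=\sin2m\phi,$$

$$r_k=\frac4{m\phi_t},\qquad\beta_k=(\varepsilon_k\kappa_{k-1}r_k)^{1/2}=\frac{\sqrt2\,\alpha}{\sqrt m}.$$

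In $\kappa_k$, the terms of order $\sqrt m$ cancel by the equation for $\phi$. Hence, uniformly as $m\to+\infty$,

$$\kappa_k=\kappa_{k-1}(1+\varepsilon_kh_k)+O(m^{-1/2}).$$

Also, uniformly in $a$ and $|s|\le1$,

$$f_k(a+sr_k(a)e)-f_k(a)=\frac{\beta_k(a)}{\sqrt2}\big(\sin(m\phi(a)+4s)-\sin m\phi(a)+o(1)\big).$$

The difference of sines has modulus at least 1 for some $|s|<1$. Moreover, $h_k\to0$ weakly in $L^2([0,1]^2)$ as $m\to+\infty$, because $\phi_t>0$. We may therefore fix $m$ so large that, at all points,

$$\Big|\frac{\kappa_k}{\kappa_{k-1}}-1-\varepsilon_kh_k\Big|\le\varepsilon_k^2,\qquad\Big|\int_{[0,1]^2}h_jh_k\Big|\le2^{-k}\quad(1\le j<k), \tag{15}$$

$$\sup_{|s|<r_k(a)}|f_k(a+se)-f_k(a)|\ge\tfrac35\beta_k(a),\qquad r_k\le\tfrac12r_{k-1}, \tag{16}$$

$$|f_k-f_{k-1}|\le\frac{2^{-k}}{20}\min\{1,\inf\beta_1,\dots,\inf\beta_{k-1}\}. \tag{17}$$

By (15), $\kappa_k>0$, so the induction continues. By (17), $f_k$ converges uniformly to a continuous function $f$ with $|f|\le2$. By (16) and (17),

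$$\sup_{|s|<r_k(a)}|f(a+se)-f(a)|\ge\tfrac12\beta_k(a). \tag{18}$$

Regard all these functions as functions on $(0,1)^n$ depending only on $(x_1,t)$, and define

$$T(a)=(f(a),0,\dots,0,-1).$$

Let $T_k$ be defined in the same way from $f_k$. Since $\kappa_k>0$, property (6) shows that $T_k$ satisfies (2). In the limit, $\langle T(a),b-a\rangle>0$ implies $\langle T(b),b-a\rangle\ge0$. If only $\langle T(a),b-a\rangle\ge0$, we apply this to $b-se$ and let $s\to0^+$. Thus $T$ is pseudomonotone.

Suppose that both inner products vanish. If the first coordinates of $a$ and $b$ differ, subtraction gives $f(a)=f(b)$. If they agree, so do the last coordinates, and again $f(a)=f(b)$. Hence $T(a)=T(b)$, and $T$ is pseudomonotone$_*$.

Normalization is bi-Lipschitz on the vectors $(p,0,\dots,0,-1)$ with $|p|\le2$. By (18), there is an absolute constant $c_1>0$ such that, for each $a\in(0,1)^n$ and all large $k$,

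$$\frac{\omega_T(a,r)}{\sqrt r}\ge c_1\sqrt{\varepsilon_k\kappa_{k-1}(a)}\quad\text{for } r_k(a)<r<2r_k(a).$$

These intervals are disjoint, and each has measure $\ln2$ with respect to $dr/r$. It remains to show that

$$\sum_k\Phi\big(c_1\sqrt{\varepsilon_k\kappa_{k-1}(a)}\big)=+\infty\quad\text{almost everywhere.} \tag{19}$$

By (14) and (15), the difference $\ln\kappa_k-\sum_{j\le k}\varepsilon_jh_j$ is bounded uniformly in $k$, and the sums $\sum_{j\le k}\varepsilon_jh_j$ are bounded in $L^2$. Hence $\{\ln\kappa_k\}$ is bounded in $L^2$.

If (19) fails, the series is bounded on a set $E$ of positive measure. By Chebyshev's inequality, there is $\gamma>0$ such that each $\kappa_k$ is at least $\gamma^2$ on a subset of $E$ of measure $|E|/2$. The integral of the series over $E$ is then at least

$$\tfrac12|E|\sum_k\Phi\big(c_1\gamma\sqrt{\varepsilon_k}\big),$$

which is infinite by (14). This is a contradiction. ■

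Together, the two theorems give the following characterization.

**Corollary 11** *Let $n\ge2$ and let $\Phi:[0,+\infty)\to[0,+\infty)$ be nondecreasing. The following are equivalent:*

*(i) $\Phi(s)=O(s^4)$ as $s\to0^+$.*

*(ii) For every pseudomonotone map $T:\mathbb{R}^n\to2^{\mathbb{R}^n}$ and almost every $a\in\operatorname{int}D(T)$,*

$$\int_0^1\Phi\left(\frac{\omega_T(a,r)}{\sqrt r}\right)\frac{dr}r<+\infty.$$

*(iii) The conclusion of (ii) holds for every continuous, single valued pseudomonotone$_*$ map on $(0,1)^n$ without zeros.*

**Proof.** Assume (i). Restricting $T$ to an open ball in $D(T)$ does not change $\omega_T(a,r)$ for $a$ in that ball and small $r$. Theorem 9 therefore gives $I_T(a)<+\infty$ almost everywhere in $\operatorname{int}D(T)$. Since $\omega_T$ is nondecreasing in $r$, we have $\omega_T(a,r)^4\le2r^2I_T(a)$. Thus $\omega_T(a,r)/\sqrt r$ stays in a bounded interval, and on this interval $\Phi(s)$ is at most a constant multiple of $s^4$. This proves (ii).

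Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 10. ■

In particular, (1) holds almost everywhere for the Clarke subdifferential of a locally Lipschitz pseudoconvex function on $\mathbb{R}^n$, since this map is pseudomonotone$_*$ [8]. On the other hand, for the map of Theorem 10 with $\Phi(s)=s^3$, the estimate $\omega_T(a,r)=O(r)$ fails almost everywhere. Hence on no open ball is this map equivalent to a paramonotone map, or to a Lipschitz map of the kind considered in [5].
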